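# The Computational Cost of Borrowing Strength: Bayesian Multi-task Variable Selection with Block-Collinear Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem of Li and Zhou for multi-task spike-and-slab regression requires $\kappa=n\nu\beta_{\min}^2/\sigma^2$ to be at least of order $\log p$, where $\nu$ bounds the restricted eigenvalues of the designs from below. We determine how far this requirement can be lowered when the Gram matrices are block diagonal with bounded blocks, so that every single-task posterior has a closed form. For any fixed $K\ge2$ data sets and a class of priors that reward sharing, we construct designs on which separate analysis needs $\kappa\gtrsim\log p$. On the same designs, the joint posterior is consistent for arbitrarily small $\kappa$, provided the effects are bounded and $n\beta_{\min}^2\gtrsim\sigma^2\log p$. Under the randomized exponential time hypothesis, no polynomial-time algorithm reproduces this gain when $\kappa$ is below a constant, which depends on the exponent of its running time. Conversely, once $\kappa$ exceeds a constant, a new polynomial-time local search returns the true model with high probability whenever the posterior concentrates on it.

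## 1 Introduction

In multi-task variable selection, $K$ related regression data sets are analyzed together so that each can inform the others. One benefit is that weak evidence for a covariate accumulates. A second arises from collinearity: covariates that are nearly interchangeable in one data set may be easy to tell apart in another. This is a main motivation for fine-mapping across ancestries (Zaitlen et al., 2010; Gao and Zhou, 2024).

Li and Zhou (2024) proposed a spike-and-slab model, muSSVS, in which activating a covariate in $k$ data sets costs a prior factor $p^{-\omega_k}$. They motivate taking $\omega_k/k$ decreasing by an example with identical covariates. Their consistency theorem, however, does not capture the second benefit. It assumes that every design has restricted eigenvalues at least $\nu$, and its beta-min condition implies

$$\kappa:=\frac{n\nu\beta_{\min}^2}{\sigma^2}\ \ge\ 16\log p .$$

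We ask how far this can be lowered, both for the exact posterior and for efficient algorithms. The latter include their variational algorithm, IBSS, which extends that of Wang et al. (2020).

We construct block-diagonal designs on which three scales separate. For $\sigma=1$, bounded effects and $1/n\ll\nu\ll1/\log p$, they are as follows.

| Procedure | Order of $\beta_{\min}^2$ | Status |
|---|---|---|
| Any separate analysis | $\log p/(n\nu)$ | necessary (Theorem 1) |
| Joint analysis in polynomial time | $1/(n\nu)$ | necessary under the randomized exponential time hypothesis (Theorem 2), and sufficient (Theorem 3) |
| Exact joint posterior | $\log p/n$ | sufficient (Theorem 1) |

Pooling thus removes the dependence on $\nu$ statistically, but an efficient algorithm saves only a factor $\log p$. The matching algorithm is not tailored to the construction. It applies to all nonsingular block-diagonal designs with bounded blocks, to all sharing patterns and to all nonnegative $\omega_k$.

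Support recovery thresholds for multi-task regression were studied by Obozinski et al. (2011), Kolar et al. (2011) and Jalali et al. (2011). Behdin et al. (2022) analyze estimators defined by integer programs, and Yang et al. (2026) give a recent variational method. For one task, Yang et al. (2016) prove rapid mixing under conditions like those of Li and Zhou.

Sparse regression is known to be hard for general designs (Natarajan, 1995; Foster et al., 2015). The closest lower bound is that of Zhang et al. (2014). Under a complexity assumption, they show that polynomial-time sparse estimators must pay for a small restricted eigenvalue in prediction error. In these results a single regression is already hard. In ours, each regression splits into independent problems with at most six covariates, and the hardness is created by sharing. We know of no earlier result that locates the signal strength at which this hardness ends.

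Two ideas in our proofs come from other fields. The lower bound simulates weak information about a solution at a small exponential cost, as Ghoshal et al. (2025) do for constraint satisfaction with advice. The upper bound controls the density of errors in connected sets, as in the analysis of decoders by Kovalev and Pryadko (2013) and Fawzi et al. (2018). We add a doubling schedule, which lets this argument work for any local energy with a unique minimizer, without an expansion assumption. Searching connected subgraphs of a sparse Gram matrix is also the basis of graphlet screening (Jin et al., 2014).

Section 2 describes the model. Section 3 gives the construction and the lower bounds, Section 4 gives the algorithm, and Section 5 concludes. Proofs are in the appendices.

## 2 Model, Prior and Posterior

Write $[p]=\{1,\dots,p\}$ and let $K$ be fixed. We observe independent responses

$$y^{(k)}\sim\mathcal N_n\big(X^{(k)}\beta^{(k)},\sigma^2I\big),\qquad k\in[K],$$

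where $\sigma^2$ is known and each column of $X^{(k)}\in\mathbb R^{n\times p}$ has squared norm $n$.

A model is a vector $\gamma=(\gamma_1,\dots,\gamma_p)$, where $\gamma_j\subseteq[K]$ lists the data sets in which covariate $j$ is active. Let $S_k(\gamma)=\{j:k\in\gamma_j\}$. Let $|\gamma|$ be the number of nonempty entries of $\gamma$, and let $\operatorname{dist}(\gamma,\gamma')$ be the number of entries in which two models differ. The true model $\gamma^*$ records the nonzero coefficients, and $\beta_{\min}$ is their smallest absolute value.

We use the muSSVS prior in product form. Active coefficients are independent $\mathcal N(0,\tau)$, and

$$\Pi(\gamma)\propto\prod_{j=1}^p p^{-\omega_{|\gamma_j|}},\qquad\omega_0=0 .$$

In the notation of Li and Zhou, this is the case $f\equiv1$, $L=p$. Integrating out the coefficients gives $\Pi(\gamma\mid y)\propto e^{-H(\gamma)}$, where

$$H(\gamma)=\log p\sum_j\omega_{|\gamma_j|}-\sum_k\Lambda_k(S_k(\gamma)).\tag{1}$$

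Omitting the superscript $(k)$, the log Bayes factor is

$$\Lambda_k(S)=\frac{1}{2\sigma^2}y^\top X_S\Big(X_S^\top X_S+\frac{\sigma^2}{\tau}I\Big)^{-1}X_S^\top y-\frac12\log\det\Big(I+\frac{\tau}{\sigma^2}X_S^\top X_S\Big).\tag{2}$$

The function $\Lambda_k$ is additive over mutually orthogonal groups of columns. Suppose each Gram matrix is block diagonal with bounded blocks, the partition being allowed to depend on $k$. If $K=1$, or if $\omega_k=k\omega_1$ for all $k$, the posterior is then a product over blocks and can be computed exactly for every $\nu$.

In Section 3 we assume that $K\ge2$, that $\tau$ and the $\omega_k$ are fixed, and that

$$1<\omega_1<\dots<\omega_K,\qquad \frac{\omega_K}{K}<\frac{\omega_k}{k}\quad\text{for }1\le k<K.\tag{3}$$

The second requirement follows from the sharing condition of Li and Zhou, and it may hold by an arbitrarily small margin. Their choice $\omega_k=1.25+0.15k$ satisfies (3).

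## 3 Lower Bounds for Multi-task Variable Selection

### 3.1 Designs Built from Exact-one Systems

An *exact-one system* $\Psi$ consists of $N$ Boolean variables and a list of clauses, each a set of one, two or three variables. A solution makes exactly one variable true in every clause. Fix constants $d,r\ge1$. We call $\Psi$ *admissible* if it has exactly one solution, every variable lies in between $1$ and $d$ clauses, and $N\le r\log p$.

**Replication.** Let $M\ge2$ be a constant, specified in (A.1). Take $M$ copies of $\Psi$, and write $x^a$ for the $a$-th copy of the variable $x$. For $a<M$, add a variable $\bar x^a$ and the clauses $\{x^a,\bar x^a\}$ and $\{\bar x^a,x^{a+1}\}$. The resulting system $\Psi^M$ again has exactly one solution.

**Blocks and options.** Each variable of $\Psi^M$ is represented by a group of covariates, called its gadget. In every data set, each clause becomes a block. The block is a disjoint union of *options*, one from each variable of the clause, and each option has $g$ covariates. We give two versions of the gadget for a variable that lies in $m$ clauses.

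(a) *Any $K\ge2$, with $g=2$.* Take $2m$ covariates, labeled modulo $2m$. The option for the $i$-th clause is $\{2i-1,2i\}$ in the first data set and $\{2i,2i+1\}$ in the others.

(b) *Any $K\ge3$, with $g=1$.* Start with one "positive" covariate, and repeat the following step $m-1$ times. Choose a positive covariate that has no block yet in data set 1, and create one "negative" covariate and two positive ones. Put the negative covariate in a two-option block with the chosen covariate in data set 1, with the first new one in data set 2, and with the second new one in data set 3. At the end, each of the three data sets has $m$ positive covariates without a block. These are the options for the $m$ clauses. Data sets $4,\dots,K$ have the same blocks as data set 3.

Blocks have at most six covariates in version (a) and at most three in version (b). All results below hold for both versions.

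A *selection* is a model that activates exactly one option in each block of each data set. A *defect* of a selection is a covariate $j$ with $0<|\gamma_j|<K$. The solution of $\Psi^M$ gives a selection with no defects, which we take as the true model.

**Designs and coefficients.** Let $\nu,\beta\in(0,1]$, $n=p$ and $\sigma=1$. Apply the construction on disjoint sets of covariates to between $1$ and $p^\theta$ admissible systems, where $\theta>0$ is specified in (A.1). Add inactive padding covariates to reach a total of $p$, and label the covariates arbitrarily. Let $G^{(k)}$ have unit diagonal and off-diagonal entries

$$G^{(k)}_{ij}=\begin{cases}(1-\nu)/g,& i,j\text{ lie in different options of one block of data set }k,\\ 0,&\text{otherwise.}\end{cases}$$

A block with $o\ge2$ options has eigenvalues in $\{\nu,\ 1,\ \nu+(1-\nu)o\}$, and its smallest eigenvalue is $\nu$. Set $X^{(k)}=(nG^{(k)})^{1/2}$ and let all active coefficients equal $\beta$.

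We denote the family of all such instances by $\mathcal F_p(\nu,\beta)$. In each of them the $K$ data sets have the same coefficient vector, and $\kappa=n\nu\beta^2$. In version (b), a block is simply a set of at most three covariates with pairwise correlation $1-\nu$.

### 3.2 Posterior Consistency without an Eigenvalue Condition

**Theorem 1.** *Assume (3) and fix $d,r$. There is a constant $c_0>0$ such that the following hold as $p\to\infty$, uniformly in $\nu,\beta\in(0,1]$.*

*(i) If $n\beta^2\ge32\,\omega_K\log p$, then for all large $p$, every instance in $\mathcal F_p(\nu,\beta)$ satisfies*

$$\mathbb P\big\{\Pi(\gamma^*\mid y)\ge1-p^{-c_0}\big\}\ge1-p^{-c_0}.$$

*(ii) If $\kappa\le\theta\log p$, then every estimator of $S_1(\gamma^*)$ based only on $(X^{(1)},y^{(1)})$ has success probability $o(1)$ on some instance in $\mathcal F_p(\nu,\beta)$.*

*Proof.* See Appendix A. ∎

*Remark.* Neither the prior nor the signal condition in (i) involves $\nu$. The order in (ii) is exact, since thresholding the least squares estimates succeeds when $\kappa$ is a large multiple of $\log p$.

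### 3.3 A Computational Lower Bound

The randomized exponential time hypothesis (rETH) states that, for some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(e^{\delta_0N})$. Below, an algorithm with running time $p^A$ is a randomized Turing machine whose real inputs are rounded to at most $p^A$ binary digits.

**Theorem 2.** *Assume rETH and (3). There are absolute constants $d$ and $\varepsilon>0$ with the following property. For every $A\ge1$ there are $r\ge1$ and $c>0$ such that, if $\nu_p,\beta_p\in(0,1]$ are rational sequences computable in time $O(p)$ and*

$$n\nu_p\beta_p^2\le c,$$

*then no algorithm with running time $p^A$ returns a model $\hat\gamma$ satisfying*

$$\mathbb P\big\{\operatorname{dist}(\hat\gamma,\gamma^*)\le\varepsilon|\gamma^*|\big\}\ge1/p$$

*for all large $p$ and all instances in $\mathcal F_p(\nu_p,\beta_p)$.*

*Proof.* See Appendix B. ∎

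*Remark.* Theorems 1 and 2 apply together when $32\omega_K\log p\le n\beta^2\le c/\nu$, a range that opens once $\nu$ is a small multiple of $1/\log p$. In this range, no sampler with running time $p^A$ can be within expected total variation distance $1/2$ of the posterior on all large instances. The conclusion covers IBSS with restarts, MCMC and parallel tempering, whenever they are run within this time.

*Remark.* Taking $n=p$ is a convenience. The proof of Theorem 1(i) uses only that the padding columns are orthogonal to the other columns, and Theorem 2 needs only one system, which occupies $O(\log p)$ dimensions. Both results therefore extend to $C\log p\le n\le p$, for a large constant $C$ and any padding of this kind that can be generated within the time allowed.

*Remark.* Version (b) needs three data sets. With two data sets and $g=1$, the blocks are the vertices of a bipartite multigraph whose edges are the covariates. A selection without defects is then a perfect matching, which can be found in polynomial time.

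## 4 A Matching Polynomial-time Algorithm

We now allow any $K\ge1$, any $\omega_k\ge0$ and any sharing pattern. The *Gram graph* of a data set joins two covariates when their columns are not orthogonal. We assume the following for a fixed integer $b$ and every $k\in[K]$.

**(C1)** Each row of $X^{(k)\top}X^{(k)}$ has at most $b$ nonzero entries.

**(C2)** In the $k$-th Gram graph, the subgraph induced by $S_k(\gamma^*)$ has connected components of size at most $b$.

**(C3)** The smallest eigenvalue of $X^{(k)\top}X^{(k)}/n$ is at least $\nu>0$.

Conditions (C1) and (C2) hold automatically for blocks of size at most $b$. They also allow banded Gram matrices when the signals form short runs. Condition (C3) requires $n\ge p$.

Let $\mathcal G$ join two covariates if their distance is at most $b+1$ in some Gram graph. Its degree is at most $\Delta=Kb^{b+1}$. Put $\ell=\lceil\log p\rceil$ and

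$$R=1+p\log p\,\max_k\omega_k+\sum_k\frac{\|y^{(k)}\|^2}{2\sigma^2}+\frac{Kp}{2}\log\Big(1+\frac{n\tau}{\sigma^2}\Big).$$

By (2) and Hadamard's inequality, $\max H-\min H\le R$.

When $\kappa$ is a large constant, thresholded least squares misclassifies a small constant fraction of the covariates. The algorithm anchors a local search at this pilot estimate and gradually increases the weight of the posterior.

> **Algorithm 1: Anchored local search**
>
> 1. Compute the least squares estimates $\hat\beta^{(k)}$.
> 2. For each of the at most $Kp+1$ pilots of the form $\gamma^0_j=\{k:|\hat\beta^{(k)}_j|\ge t\}$, $t>0$:
>    - Set $\gamma\leftarrow\gamma^0$ and $\lambda\leftarrow1/R$.
>    - While $\lambda\le4\ell$, double $\lambda$ and then make moves until none is available or $10p$ have been made. A move replaces $\gamma$ by a model $\gamma'$ that differs from it exactly on a connected set $V$ of $\mathcal G$, with $1\le|V|\le\ell$ and
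>    $$\operatorname{dist}(\gamma',\gamma^0)+\lambda H(\gamma')\le\operatorname{dist}(\gamma,\gamma^0)+\lambda H(\gamma)-|V|/2 .$$
>    - Record $\gamma$.
> 3. Return the recorded model $\hat\gamma$ with the smallest $H$.

**Theorem 3.** *Assume (C1)–(C3), with $K$ and $b$ fixed. Algorithm 1 uses a number of arithmetic operations polynomial in $n$, $p$ and $\log R$. If $\kappa\ge224(4+K+\log\Delta)$, then*

$$\mathbb P\big\{\Pi(\gamma^*\mid y)\ge2/3\ \text{ and }\ \hat\gamma\ne\gamma^*\big\}\le2p^{-2}.$$

*Proof.* See Appendix C. ∎

*Remark.* The algorithm knows neither $\nu$ nor $\beta_{\min}$, and Theorem 3 does not ask why the posterior concentrates. Any consistency theorem for this posterior under (C1)–(C3) therefore carries over to a polynomial-time method once $\kappa$ exceeds a constant. In particular, Algorithm 1 is consistent on $\mathcal F_p(\nu,\beta)$ when $n\beta^2\ge C(\log p+1/\nu)$. For $\nu\le1/\log p$, Theorem 2 shows that this order is optimal under rETH.

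## 5 Concluding Remarks

On the designs studied here, the condition $\kappa\gtrsim\log p$ describes what separate analysis needs. The joint posterior can succeed with $\kappa$ arbitrarily small. Polynomial-time methods can follow it down to $\kappa$ of constant order and, in the worst case under rETH, no further.

The threshold is determined only up to constants, and the constant in Theorem 2 depends on the running-time exponent. The hard designs are worst-case constructions, so we make no claim about typical patterns of linkage disequilibrium. Algorithm 1 has a large exponent and has not been tested numerically. It remains open whether Theorem 3 extends to dense Gram matrices with $p>n$.

# Appendices

## A Proof of Theorem 1

Let $2h$ be the smallest of the numbers $1$, $\omega_k-\omega_{k-1}$ for $1\le k\le K$, and $\omega_k-k\omega_K/K$ for $1\le k<K$. By (3), $h>0$. Set

$$J=6(d+2),\qquad s=\frac{h}{16KJr},\qquad M=\Big\lceil\frac{4r}{sh}\Big\rceil,\qquad\theta=\frac{sh}{14}.\tag{A.1}$$

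We say that a variable $x$ of $\Psi$ *owns* the covariates in the gadgets of all the $x^a$ and $\bar x^a$. It owns at most $JM$ covariates. One system therefore produces at most $KJMN$ blocks, counted over all data sets.

### A.1 Counting Selections

**Lemma 1.** *For an admissible system, exactly one selection has no defects. For large $p$ and all $t\ge1$, at most $p^{(r/M+o(1))t}$ selections have $t$ defects. Each of them differs from $\gamma^*$ in at most $KJr\,t\log p$ blocks.*

*Proof.* A gadget without defects has two possible states. In version (a), the overlapping pairs force all its covariates to agree. In version (b), the internal blocks form a tree, which forces the positive covariates to agree and the negative ones to take the opposite value.

In either version, the gadget's clause options are all chosen or all unchosen, and this gives its variable a truth value. A clause whose gadgets have no defects contains exactly one true variable.

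Call $x$ *damaged* if it owns a defect. At most $t$ variables are damaged. If $x$ is undamaged, the linking clauses force $x^1=\dots=x^M$, so its covariates have two possible joint states.

If $t<M$, some copy of $\Psi$ has no defects, and hence carries the unique solution. Every undamaged variable then agrees with $\gamma^*$. Taking $t=0$ proves the first claim. For $1\le t<M$, there are at most $(N2^{KJM})^t$ selections, each differing from $\gamma^*$ in at most $KJMt$ blocks.

If $t\ge M$, the undamaged variables contribute a further factor of at most $2^N\le2^{Nt/M}$, and at most $KJMN\le KJNt$ blocks differ. The claims follow because $\max(M,N)\le r\log p$ for large $p$. ∎

### A.2 Bayes Factors within a Block

Fix a block of one data set, with true option $T^*$. In this subsection, $y=\mu+e$ denotes the projection of the response onto the span of the block. Here $\|\mu\|^2=gn\beta^2\le2n$, and $e$ is standard normal in at most six dimensions.

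Let $P_S$ be the projection onto the columns in $S$, and let $\rho=n\tau/(1+n\tau)$. The columns of an option $T$ are orthogonal, so

$$\Lambda(T)=\frac\rho2\|P_Ty\|^2-\frac g2\log(1+n\tau).\tag{A.2}$$

**Lemma 2.** *For every option $T$, we have $\mathbb E\exp\{s(\Lambda(T)-\Lambda(T^*))\}\le e^{4s^2}$.*

*Proof.* Put $Q=P_T-P_{T^*}$ and $w=(I-P_T)\mu$. By (A.2),

$$\Lambda(T)-\Lambda(T^*)=\frac\rho2\big(e^\top Qe-2w^\top e-\|w\|^2\big).$$

By the Cauchy–Schwarz inequality, the expectation is at most

$$\det(I-2s\rho Q)^{-1/4}\exp\big\{(2s^2\rho^2-s\rho)\|w\|^2/2\big\}.$$

The second factor is at most one, since $s\le1/4$. The matrix $Q$ has trace zero, norm at most one and rank at most four. The inequality $-\log(1-z)\le z+z^2$ for $|z|\le1/2$ therefore bounds the first factor by $e^{4s^2}$. ∎

Call a subset of the block *overfitted* if it strictly contains an option, and *underfitted* if it contains no option.

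**Lemma 3.** *Suppose $n\beta^2\ge32\omega_K\log p$, $\|e\|^2\le(h/4)\log p$, and $p$ is large. Then*

$$\Lambda(S)-\Lambda(T^*)\le\begin{cases}h\log p,&S\text{ overfitted},\\-(2\omega_K+h)\log p,&S\text{ underfitted}.\end{cases}$$

*Proof.* The quadratic term in (2) is at most $\|P_Sy\|^2/2$. Moreover,

$$\|P_Sy\|^2-\|P_{T^*}y\|^2\le\|e\|^2-\|(I-P_S)y\|^2,\qquad(1-\rho)\|P_{T^*}y\|^2\le\frac4\tau+2\|e\|^2 .$$

Hence

$$\Lambda(S)-\Lambda(T^*)\le\frac32\|e\|^2+\frac2\tau-\frac12\|(I-P_S)y\|^2+\frac12\log\frac{(1+n\tau)^g}{\det(I+\tau X_S^\top X_S)}.\tag{A.3}$$

The determinant increases with $S$. The last term is thus nonpositive for overfitted $S$, which gives the first bound.

For underfitted $S$, we claim that $\|(I-P_S)\mu\|^2\ge n\beta^2/2$. If $g=1$, then $S$ is empty and the claim is clear.

If $g=2$, write the columns of option $i$ as $\sqrt{n/2}\,(u_i\pm v_i)$. The $u_i$ are unit vectors, and the $v_i$ are orthonormal and orthogonal to every $u_{i'}$. Also $\mu=\beta\sqrt{2n}\,u_*$, where $u_*$ belongs to $T^*$. Since $S$ has at most one column from each of at most three options, its span consists of vectors $\sum_iz_i(u_i\pm v_i)$. With $z=\sum_i|z_i|$, the squared distance from $u_*$ to such a vector is at least $(1-z)_+^2+z^2/3\ge1/4$. This proves the claim.

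It follows that $\|(I-P_S)y\|^2\ge n\beta^2/4-\|e\|^2$. The right side of (A.3) is then at most $(h/2+1-4\omega_K)\log p+O(1)$. The second bound follows from $h\le1/2$ and $\omega_K>1$. ∎

### A.3 Proof of Part (i)

The posterior is a product over the systems and the padding. Consider first one system, and restrict all models to its covariates.

The system has $O(\log p)$ blocks, and $\mathbb P(\chi^2_6>z)\le8e^{-z/4}$. The noise condition of Lemma 3 therefore holds in all its blocks, except with probability $O(p^{-h/16}\log p)$.

Given a model $\gamma$, form a selection $\tilde\gamma$ as follows. Replace each overfitted block by an option that it contains, chosen by a fixed rule, and each underfitted block by its true option. Let $q_1$ and $q_2$ count these two kinds of block, let $q=q_1+q_2$, and let $t$ be the number of defects of $\tilde\gamma$. By Lemma 1, $t+q\ge1$ unless $\gamma=\gamma^*$.

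Write $\operatorname{cost}(\gamma)=\sum_j\omega_{|\gamma_j|}$. All selections have the same value of $\sum_j|\gamma_j|$, so

$$\operatorname{cost}(\tilde\gamma)-\operatorname{cost}(\gamma^*)=\sum_j\Big(\omega_{|\tilde\gamma_j|}-|\tilde\gamma_j|\frac{\omega_K}{K}\Big)\ge2ht.$$

Removing one activation lowers the cost by at least $2h$, and adding one raises it by at most $\omega_K$. Repairing an overfitted block takes at least one removal and no additions. Repairing an underfitted block takes at most two additions. Hence

$$\operatorname{cost}(\gamma)\ge\operatorname{cost}(\tilde\gamma)+2hq_1-2\omega_Kq_2.$$

On the event of Lemma 3, these bounds give

$$\frac{\Pi(\gamma\mid y)}{\Pi(\gamma^*\mid y)}\le p^{-h(t+q)}e^{\xi(\gamma)},\tag{A.4}$$

where $\xi(\gamma)$ is the sum of $\Lambda(T)-\Lambda(T^*)$ over the blocks in which $\gamma$ activates exactly an option $T\ne T^*$. The summands are independent, and $\tilde\gamma$ differs from $\gamma^*$ in each of these blocks. Lemmas 1 and 2 yield

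$$\mathbb E\,e^{s\xi(\gamma)}\le p^{4s^2KJrt}=p^{sht/4}.$$

Let $Z$ be the sum of the right side of (A.4) over all $\gamma\neq\gamma^*$. For given $\tilde\gamma$ and $q$, there are at most $(64KJMN)^q=p^{o(1)q}$ models $\gamma$. Since $z\mapsto z^s$ is subadditive and $r/M\le sh/4$,

$$\mathbb E Z^s\le\sum_{t+q\ge1}p^{-(sh/2-o(1))(t+q)}\le p^{-sh/3}$$

for large $p$. By Markov's inequality, the posterior odds against the truth in this system are at most $p^{-h/6}$, except with probability at most $p^{-sh/7}=p^{-2\theta}$.

The padding columns are orthogonal to the signal, so every Bayes factor involving only them has expectation one. The expected posterior odds against the empty padding model are therefore at most

$$(1+2^Kp^{-\omega_1})^p-1=O(p^{1-\omega_1}).$$

Markov's inequality for the padding and a union bound over at most $p^\theta$ systems complete the proof, since $\theta<h/6$. ∎

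### A.4 Proof of Part (ii)

Replacing one option of a block by another changes the mean response by a vector of squared length

$$2gn\nu\beta^2\le4\kappa.\tag{A.5}$$

Take $\lfloor p^\theta\rfloor$ copies of the system with one variable $x$ and one clause $\{x\}$. In each, consider the block of $\{x^1,\bar x^1\}$ in data set 1. Exchange the labels of its two options with probability $1/2$, independently across the copies.

Every resulting instance lies in $\mathcal F_p(\nu,\beta)$ and has the same $X^{(1)}$. Recovering $S_1(\gamma^*)$ requires solving $\lfloor p^\theta\rfloor$ independent two-point Gaussian problems. By (A.5), each has Bayes error at least

$$\mathbb P\{\mathcal N(0,1)>\sqrt\kappa\}\ge p^{-\theta/2-o(1)}.$$

The average success probability is thus at most $\exp(-p^{\theta/2-o(1)})$. ∎

## B Proof of Theorem 2

### B.1 Hard Systems with a Unique Solution

We use two published results.

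- Under rETH, there is $\delta_1>0$ such that no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(e^{\delta_1N})$, even for formulas promised to have at most one satisfying assignment (Calabro et al., 2008).
- For each $\eta>0$, a 3-CNF on $N$ variables can be rewritten in time $e^{\eta N}\operatorname{poly}(N)$ as a disjunction of at most $e^{\eta N}$ 3-CNFs on the same variables, each with $O_\eta(N)$ clauses (Impagliazzo et al., 2001).

**Lemma 4.** *Under rETH, there are constants $d$ and $\delta>0$ for which the following task cannot be done in time $O(e^{\delta N})$ with success probability $1/2$: find the solution of a uniquely solvable exact-one system with $N$ variables, each lying in between $1$ and $d$ clauses.*

*Proof.* Start from a formula with at most one satisfying assignment, and apply the second result with $\eta=\delta_1/3$. Each resulting formula also has at most one satisfying assignment. Write it as a circuit of linear size with AND and NOT gates.

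The clause $\{x,\bar x\}$ implements negation, and chains of such clauses copy a value. The clauses

$$\{z,u,\bar x\},\qquad\{z,v,\bar y\},\qquad\{u,v,w\}$$

force $z=x\wedge y$ and determine $u,v,w$ uniquely, as the four cases for $(x,y)$ show. A one-element clause forces the output to be true.

We obtain an exact-one system with the same number of solutions, bounded occurrences, and at most $C$ times as many variables as the formula. Take $\delta=\delta_1/(3C)$. Running the supposed solver a constant number of times on each system, and verifying its answers, would contradict the first result. ∎

### B.2 The Reduction

Take $d,\delta$ from Lemma 4. Choose $\varepsilon>0$ so that a Hamming ball of radius $\varepsilon JN$ in $\{0,1\}^N$ has at most $e^{\delta N/4}$ points. Suppose that an algorithm as in Theorem 2 exists, for constants $r,c$ chosen below.

Given a system $\Psi$ as in Lemma 4, set $p=\lceil e^{N/r}\rceil$, so that $\Psi$ is admissible. Build the designs from this one system, which does not require its solution.

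Let $\mathbb P$ be the law of the responses under $\gamma^*$. Let $\mathbb Q$ be their law under the selection that takes the first option in each block, again with coefficients $\beta$. We can sample from $\mathbb Q$. By (A.5), the squared distance between the two means is at most $4cKJMN$. Hence

$$\mathbb E_{\mathbb Q}\,(d\mathbb P/d\mathbb Q)^2\le e^{4cKJMN}.$$

Let $\mathcal A$ be the event that $\operatorname{dist}(\hat\gamma,\gamma^*)\le\varepsilon|\gamma^*|$. By the Cauchy–Schwarz inequality,

$$\mathbb Q(\mathcal A)\ge\mathbb P(\mathcal A)^2e^{-4cKJMN}\ge p^{-2}e^{-4cKJMN}.$$

Run the algorithm on $\lceil2p^2e^{4cKJMN}\rceil$ independent samples from $\mathbb Q$. With probability at least $1-e^{-2}$, some output has at most $\varepsilon JMN$ wrong entries.

For that output, one of the $M$ copies of $\Psi$ contains at most $\varepsilon JN$ wrong entries. Reading one covariate from each gadget of this copy gives an assignment within distance $\varepsilon JN$ of the solution. We search the Hamming balls around the assignments from all copies and all runs, and check each candidate against $\Psi$.

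One run, including the generation of its rounded inputs, takes time $p^{A'}$ for some $A'$ depending only on $A$. Within this time the rounded Gaussian inputs can be sampled with total variation error $e^{-p}$, which is negligible over all runs.

Choose $r\ge\max\{1,4(A'+2)/\delta\}$, which fixes $M$, and then $c=\delta/(16KJM)$. The total time is $e^{3\delta N/4}\operatorname{poly}(N)$, contradicting Lemma 4. ∎

## C Proof of Theorem 3

Connectedness refers to $\mathcal G$ unless stated otherwise. We use the standard fact that a graph with $p$ vertices and degree at most $\Delta$ has at most $p(e\Delta)^u$ connected sets of size $u$.

There are thus at most $p\ell(e\Delta2^K)^\ell=p^{O(1)}$ candidate moves, and they can be enumerated in polynomial time. Each pilot requires $O(\log(R\ell)+1)$ doublings. This proves the claim about running time.

### C.1 Preliminary Lemmas

For $U\subseteq[p]$, let $\gamma^U$ equal $\gamma$ on $U$ and $\gamma^*$ elsewhere. Put $H_U(\gamma)=H(\gamma^U)-H(\gamma^*)$.

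**Lemma 5.** *If $U_1,\dots,U_m$ are disjoint and pairwise nonadjacent, with union $U$, then $H_U(\gamma)=\sum_iH_{U_i}(\gamma)$.*

*Proof.* The prior term in (1) is additive. For the other term, fix $k$ and work in the $k$-th Gram graph.

By (C2), a component of $S_k(\gamma^*)$ has diameter at most $b-1$. It cannot be within distance one of two different sets $U_i$, since these sets are more than $b+1$ apart.

Enlarge each $U_i$ by the components within distance one of it. The enlarged sets and the remaining components are disjoint and index mutually orthogonal groups of columns. The claim follows from the additivity of $\Lambda_k$. ∎

Let $\gamma^0$ be the pilot with threshold $\beta_{\min}/2$, and let $\mathcal E=\{j:\gamma_j^0\ne\gamma_j^*\}$.

**Lemma 6.** *Under the assumption on $\kappa$, with probability at least $1-2p^{-2}$,*

$$|U\cap\mathcal E|<|U|/14\quad\text{for every connected }U\text{ with }|U|\ge\ell.\tag{C.1}$$

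*Proof.* Fix $U$ of size $u$. Each $j\in\mathcal E$ has an estimation error of at least $\beta_{\min}/2$ in some data set. By (C3), the sum of the squared errors over $U$ and all data sets is stochastically at most $\sigma^2\chi^2_{Ku}/(n\nu)$. Therefore

$$\mathbb P\{|U\cap\mathcal E|\ge u/14\}\le\mathbb P\{\chi^2_{Ku}\ge u\kappa/56\}\le2^{Ku/2}e^{-u\kappa/224}\le(e\Delta)^{-u}e^{-3u}.$$

A union bound gives a failure probability of at most $p\sum_{u\ge\ell}e^{-3u}\le2p^{-2}$. ∎

### C.2 Analysis of the Search

Assume (C.1) and $\Pi(\gamma^*\mid y)\ge2/3$. Then $H(\gamma)-H(\gamma^*)\ge\log2>1/2$ for every $\gamma\ne\gamma^*$. The remaining argument is deterministic, so the dependence between $H$ and the pilot plays no role.

Call the work done at one value of $\lambda$ a *stage*. Call the components of $\{j:\gamma_j\ne\gamma_j^*\}$ the *error components* of $\gamma$. We show that initially, and after every stage, each error component $V$ satisfies

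$$|V|<\ell,\qquad\lambda H_V(\gamma)+|V|/2\le2|V\cap\mathcal E|.\tag{C.2}$$

Initially $V\subseteq\mathcal E$, so $|V|<\ell$ by (C.1). Also $\lambda H_V\le1$, because $\lambda=1/R$. Thus (C.2) holds.

Now assume (C.2) for $\lambda$, and consider any finite sequence of moves at weight $2\lambda$. Let $W$ be the union of the starting error components and all the sets moved. Let $U$ be a component of $W$, and let $U_0$ be the union of the starting error components inside $U$. Define

$$F_U(\gamma)=|\{j\in U:\gamma_j\ne\gamma_j^0\}|+2\lambda H_U(\gamma)\ \ge0 .$$

Each moved set lies in one component of $W$, and all the models visited equal $\gamma^*$ outside $W$. By Lemma 5, a move on $V\subseteq U$ lowers $F_U$ by at least $|V|/2$. Other moves leave $F_U$ unchanged.

At the start of the stage, summing (C.2) over the error components in $U$ gives

$$2\lambda H_U\le4|U\cap\mathcal E|-|U_0|.$$

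In particular, $|U_0|\le4|U\cap\mathcal E|$. The first term of $F_U$ starts at no more than $|U_0|+|U\cap\mathcal E|$, so $F_U$ starts at no more than $5|U\cap\mathcal E|$. The moves inside $U$ consequently have total size at most $10|U\cap\mathcal E|$, and

$$|U|\le|U_0|+10|U\cap\mathcal E|\le14|U\cap\mathcal E|.$$

By (C.1), $|U|<\ell$. Summing over the components of $W$ also shows that no sequence of more than $10p$ moves exists. The stage therefore ends with no move available.

Let $V$ be an error component at the end of the stage. It lies in a component of $W$, so $|V|<\ell$. Resetting $\gamma$ to $\gamma^*$ on $V$ lowers $H$ by $H_V(\gamma)$, by Lemma 5. It lowers the distance to the pilot by at least $|V\setminus\mathcal E|-|V\cap\mathcal E|$. Since this is not an available move,

$$|V|-2|V\cap\mathcal E|+2\lambda H_V(\gamma)<|V|/2 .$$

This gives (C.2) for $2\lambda$ and completes the induction.

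After the last stage, $\lambda>4\ell$. An error component would then have $\lambda H_V(\gamma)>2\ell$, which contradicts (C.2). The model recorded for this pilot is therefore $\gamma^*$. As the unique minimizer of $H$, it is returned in Step 3. Together with Lemma 6, this proves the theorem. ∎
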